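\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{prop}[lemma]{Proposition}
\newtheorem{cor}[lemma]{Corollary}
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{remark}[lemma]{Remark}
\numberwithin{equation}{section}
\newcommand{\cK}{\mathcal K}
\newcommand{\R}{\mathbb R}
\newcommand{\Pf}{\noindent{\bf Proof:} }
\newcommand{\End}{\hfill$\Box$\medskip}

\begin{document}
\title{Saturation of deep sigmoidal neural networks with bounded parameters}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how far the entropy lower bounds of Petrova and Wojtaszczyk can be improved for deep networks with bounded parameters and a Lipschitz sigmoidal activation. For one such activation, networks of width $W$ and depth $n$ approximate no nonconstant $C^1$ function faster than $n^{-W}$, up to logarithms. For every nondecreasing one, they approximate the unit ball of $C^s([0,1]^d)$ at the rate $n^{-(2-\eta)s/d}$ once $W$ is of order $(1+s)/\eta$. Thus the exponent $2s/d$ given by entropy is correct for all these activations in the limit of large width, while in the worst case the exponent at width $W$ is of order $\min\{s,W\}$.

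\noindent{\bf AMS subject classification:} 41A25, 41A40, 41A46, 68T07

\noindent{\bf Key words:} neural networks, entropy numbers, saturation
\end{abstract}

\section{Introduction}
A lower bound for neural network approximation is most useful when we know how close it is to the truth. In this paper, we examine from this point of view the Carl's type inequalities of Petrova and Wojtaszczyk \cite{PW}, see also \cite{PW2}. They apply to deep neural networks (DNNs) of constant width $W$ and depth $n$ with bounded parameters, and to all Lipschitz sigmoidal activation functions. For the unit ball $\cK^s$ of the H\"older space $C^s([0,1]^d)$, they show that the error is at least $cn^{-2s/d}$. For classes of analytic functions, they leave room for an exponential rate. The width and the activation function affect only the constants in these estimates.

We prove that the true rates do depend on the width. We construct a Lipschitz sigmoidal function for which no nonconstant $C^1$ function, not even $f(x)=x_1$, can be approximated better than $c[n\log^2n]^{-W}$, see Theorem \ref{lower}. For this activation, the bound of \cite{PW} is improved by a power of $n$ whenever $2s/d>W$, and from exponential to polynomial for analytic classes.

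We then show that this is the worst that can happen, up to a constant factor in front of $W$. For \emph{every} nonconstant, nondecreasing, bounded Lipschitz activation, DNNs with parameters bounded by a constant approximate $\cK^s$ with error $O(n^{-(2-\eta)s/d})$, provided $W\ge C_0(1+s)/\eta$, see Theorem \ref{upper}. In particular, there is no such activation for which the exponent $2s/d$ can be lowered for all widths. The same is true of the exponent in the inverse theorem of \cite{PW}, see Corollary \ref{classes}.

For ReLU networks, the rate $n^{-2s/d}$ is attained with a width that does not depend on $s$, see \cite{Y,YZ,Si}, and see \cite{OB,Na} for bounded parameters. The results closest to Theorem \ref{upper} are \cite[Theorem 5.1]{YZ}, which gives all exponents below $2s/d$ when the activation has a nonzero second derivative at some point, and the transfer theorem of \cite{ZLZ}, which covers the usual sigmoids. Like the density theorem of \cite{KL}, these results use some local regularity of the activation and put no bound on the parameters. At constant depth, rates with controlled parameters are known for smooth activations \cite{LWWZ} and for a specially designed Lipschitz activation \cite{LSYZ}. We know of no earlier rate at constant width and with bounded parameters that holds for all Lipschitz sigmoids, and of no earlier example of saturation at an order proportional to the width in this setting.

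The difficulty in Theorem \ref{upper} is that a layer cannot pass a number on unchanged. With bounded parameters, a network can use its activation only at scales above $2^{-Cn}$, and there a Lipschitz function may have a relative deviation of about $1/n$ from linearity. We therefore store numbers as digits, spread over several neurons. The conversions to and from digits distort numbers by rough functions which are too complicated to tabulate. The network removes these distortions itself, by running the same converters again on inputs of its own choice.

Several ingredients are adapted from earlier work. Almost linear pieces of a Lipschitz function are found by maximizing slopes, as in \cite{BJLPS}. Bits are stored in Cantor sets, as in \cite{SS}, and extracted from parameters, as in \cite{KS,BMM,Y}. Conversion in a redundant base comes from \cite{DDGV}, and the use of shifted copies to obtain uniform estimates from \cite{Lu}.

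We fix our notation in \S\ref{prel} and prove the lower bound in \S\ref{LB}. The upper bound and its consequences are stated in \S\ref{UB}. We build the digital part of the network in \S\ref{dig} and the converters in \S\ref{conv}, and assemble them in \S\ref{proof}. Concluding remarks are in \S\ref{con}, and the proofs of three lemmas are in \S\ref{ap}.

\section{Preliminaries}\label{prel}
We write $A\lesssim B$ if $A\le CB$ with $C$ independent of $n$, and $A\asymp B$ if also $B\lesssim A$. Throughout, $\Omega=[0,1]^d$. Unless stated otherwise, errors are measured in $C(\Omega)$. Upper bounds therefore hold in every Banach space in which $C(\Omega)$ is continuously embedded.

\subsection{Deep feed-forward neural networks}
A \emph{sigmoid} is a nonconstant, nondecreasing Lipschitz function $\sigma:\R\to[-1,1]$. We denote by $\Sigma^W_{n,\sigma}(w)$ the set of functions
$$
A^{(n)}\circ\bar\sigma\circ A^{(n-1)}\circ\cdots\circ\bar\sigma\circ A^{(0)}
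$$
on $\Omega$. Here $\bar\sigma$ applies $\sigma$ to each of $W$ coordinates, and the maps $A^{(0)}:\R^d\to\R^W$, $A^{(j)}:\R^W\to\R^W$ for $0<j<n$, and $A^{(n)}:\R^W\to\R$ are affine, with all weights and biases in $[-w,w]$. We let $E(f,\Sigma)$ be the distance from $f$ to $\Sigma$, and $E(\cK,\Sigma):=\sup_{f\in\cK}E(f,\Sigma)$.

\subsection{Entropy numbers and orders of approximation}
Let $s=r+\alpha$, where $r\ge0$ is an integer and $0<\alpha\le1$. The class $\cK^s$ consists of the functions whose derivatives of order at most $r$ are bounded by $1$, and whose derivatives of order $r$ are $\alpha$-H\"older with constant $1$. The entropy number $\epsilon_n(\cK)$ is the infimum of the radii for which $2^n$ balls cover $\cK$. It is classical \cite{KT} that $\epsilon_n(\cK^s)\asymp n^{-s/d}$. For all sufficiently large constants $w$, \cite[Corollary 5.6]{PW} then gives
\begin{equation}\label{PWbound}
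E(\cK^s,\Sigma^W_{n,\sigma}(w))\gtrsim n^{-2s/d}.
\end{equation}
We define the order of approximation at width $W$ as
$$
\rho_\sigma(s,W):=\sup\{\rho:\ E(\cK^s,\Sigma^W_{n,\sigma}(w))\lesssim n^{-\rho}\ \hbox{for some constant } w\}.
$$
By (\ref{PWbound}), we always have $\rho_\sigma(s,W)\le 2s/d$.

\section{Lower bounds for DNN approximation}\label{LB}
The next theorem allows the bound $w$ to depend on $n$ in any way.

\begin{theorem}\label{lower}
There is a sigmoid $\sigma_*$ with the following property. For every $W$ and every nonconstant $f\in C^1(\Omega)$ there are $c>0$ and $n_0$ such that, for all $n\ge n_0$ and $w\ge1$,
$$
E(f,\Sigma^W_{n,\sigma_*}(w))\ge c\,[t\log_2^2t]^{-W},\qquad t:=n\log_2(2Ww).
$$
\end{theorem}
\Pf Let $\lambda_j:=[4j\log_2^2(2j)]^{-1}$, so that $\sum_{j\ge1}\lambda_j\le(1+\ln2)/4<1$. We remove from $[0,1]$ all intervals $(i2^{-j},(i+\lambda_j)2^{-j})$, $j\ge1$, $i\in\mathbb Z$. The remaining set $F$ has positive measure, and
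$$
\sigma_*(u):=|F\cap(-\infty,u]|
$$
is a sigmoid with Lipschitz constant $1$.

We claim that every interval $I$ with $|I|\ge2^{1-j}$, $j\geq 1$, contains an interval of length $\lambda_j|I|/4$ on which $\sigma_*$ is constant. If $|I|\ge2$, a component of $I\setminus[0,1]$ has length at least $|I|/4$. Otherwise, $2^{1-i}\le|I|<2^{2-i}$ for some $1\le i\le j$. Then $I$ contains a dyadic interval of length $2^{-i}$, on whose initial part of length $\lambda_i2^{-i}\ge\lambda_j|I|/4$ the function $\sigma_*$ is constant.

There is a segment in $\Omega$, of length $\ell_0$ say, along which the derivative of $f$ is at least $c_0>0$. We fix $g\in\Sigma^W_{n,\sigma_*}(w)$, put $j:=\lceil2t\rceil$, and go through the $W$ neurons of the first layer. If the argument of a neuron varies by less than $2^{1-j}$ on the current segment, we keep the segment. If not, we pass to a subsegment of relative length $\lambda_j/4$ on which this neuron is constant.

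We end with a segment of length at least $\ell_0(\lambda_j/4)^W$ on which every output of the first layer varies by at most $2^{1-j}$. On this segment, $g$ varies by at most $(Ww)^n2^{1-j}\le2^{1-t}$. Therefore
$$
2\|f-g\|_{C(\Omega)}\ge c_0\ell_0(\lambda_j/4)^W-2^{1-t}.
$$
Since $t\ge n$, the last term is negligible for large $n$. \End

\begin{remark}
The same argument applies to all parallel segments in a small cube. Integrating over them, we obtain the lower bound $c[t\log_2^2t]^{-2W}$ in $L_1(\Omega)$, and hence in every $L_p(\Omega)$, $p\ge 1$.
\end{remark}

\section{Upper bounds and the sharpness of Carl's type inequalities}\label{UB}
Our main result is the following converse to (\ref{PWbound}) and Theorem \ref{lower}.

\begin{theorem}\label{upper}
For every sigmoid $\sigma$ and every $d\ge1$ there is $C_0=C_0(\sigma,d)$ such that, for all $s>0$, $0<\eta<1$, $W\ge C_0(1+s)/\eta$ and $w\ge C_0$,
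$$
E(\cK^s,\Sigma^W_{n,\sigma}(w))\lesssim n^{-(2-\eta)s/d},\qquad n\in\mathbb N.
$$
\end{theorem}

The proof is given in \S\ref{proof}. We first record two consequences.

\begin{cor}\label{orders}
For every sigmoid $\sigma$ there is $c=c(\sigma,d)>0$ such that
$$
\lim_{W\to\infty}\rho_\sigma(s,W)=\frac{2s}{d},\qquad\hbox{and}\qquad \rho_\sigma(s,W)\ge c\min\{s,W\}\quad\hbox{for } W\ge4C_0.
$$
On the other hand, $\rho_{\sigma_*}(s,W)\le\min\{2s/d,W\}$.
\end{cor}
\Pf The limit follows from Theorem \ref{upper} and (\ref{PWbound}). For the second statement, we apply Theorem \ref{upper} with $\eta=1/2$ and smoothness $s':=\min\{s,W/(4C_0)\}$. The class $\cK^s$ lies in a multiple of $\cK^{s'}$, and the factor can be put into the last layer. The final statement follows from (\ref{PWbound}) and Theorem \ref{lower} with $f(x)=x_1$. \End

\begin{cor}\label{classes}
Let $\sigma$ be a sigmoid, $a>0$ and $0<\eta<1$. If the constants $W$, $w$ and $C$ are large enough, then the approximation class
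$$
\mathcal N:=\{f:\ E(f,\Sigma^W_{n,\sigma}(w))\le Cn^{-a}\ \hbox{for all } n\ge1\}
$$
satisfies $n^{-a/(2-\eta)}\lesssim\epsilon_n(\mathcal N)\lesssim n^{-a/2}$.
\end{cor}
\Pf The upper estimate is \cite[Corollary 6.5]{PW}. By Theorem \ref{upper}, $\mathcal N$ contains $\cK^s$ with $s=ad/(2-\eta)$, which gives the lower one. \End

\section{Sigmoidal networks as digital machines}\label{dig}
From now on, $\sigma,d,s,\eta$ are fixed and $n$ is large. The symbols $O(\cdot)$ and $o(\cdot)$ may depend on these four quantities, but not on the target function or on the input $x$.

We call a layer a \emph{step}. A quantity $u$ is \emph{available at scale} $\lambda$ after a step if $\lambda u$ is an affine function of the outputs of that step, with coefficients bounded in terms of $\sigma$ and $d$. A neuron of the next step can then compute $\sigma(a+\lambda'u)$ for any bounded $a$ and any $0<\lambda'\le4\lambda$. Thus decreasing the scale is free, while increasing it takes time. The input is available at scale $1$.

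Each one-step map below is a normalized output of a neuron, or a sum or an average of such outputs. The bounds on the coefficients therefore do not accumulate from step to step. Subnetworks run in parallel on disjoint sets of neurons, and unused neurons have zero parameters.

\subsection{Almost linear pieces of a sigmoid}
Fix a closed interval $J$ of length $1$ on which $\sigma$ is not constant. For $j\ge0$, let $S_j$ be the largest slope of a chord of $\sigma$ over an interval $I\subset J$ with $|I|\ge2^{-j}$. Then $S_0>0$, and $S_j$ increases to the Lipschitz constant $S_\infty$ of $\sigma$ on $J$. In particular, $\omega_j:=\ln(S_\infty/S_j)\to0$.

By repeated halving, $S_j$ is attained on an interval $I_j=[a_j,a_j+|I_j|]$ with $2^{-j}\le|I_j|<2^{1-j}$. We define
$$
\phi_j(u):=\frac{\sigma(a_j+|I_j|u)-\sigma(a_j)}{S_j|I_j|},\qquad
\beta(j,m):=\ln\frac{S_{j+m}}{S_j}+2^{-m}.
$$
The map $\phi_j:[0,1]\to[0,1]$ is nondecreasing and fixes $0$ and $1$. If $u$ is available at scale $2^{-j-1}$, one neuron makes $\phi_j(u)$ available at scale $2^{-j}$.

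\begin{lemma}\label{scales}
The following holds for $u,v\in[0,1]$.
\begin{itemize}
\item[\rm(i)] $|\phi_j(u)-\phi_j(v)|\le(S_{j+m}/S_j)\max\{|u-v|,2^{-m}\}$.
\item[\rm(ii)] If $\beta(j,m)\le1/10$, then $|\phi_j(u)-u|\le2\beta(j,m)$.
\item[\rm(iii)] For large $N$, there is $j\in[N,2N]$ with $\sup_u|\phi_j(u)-u|\le N^{-1}\log_2N$.
\item[\rm(iv)] If $N\to\infty$ and $3\log_2N\le m=O(\log N)$, there is $K\in[N,N^2]$ with $K\beta(K,m)=o(1)$.
\item[\rm(v)] The maps $\Theta_K:=\phi_0\circ\phi_1\circ\cdots\circ\phi_K$ satisfy, uniformly in $K$ as $m\to\infty$,
$$|\Theta_K(u)-\Theta_K(v)|\le2^{o(m)}\max\{|u-v|,2^{-m}\}.$$
\end{itemize}
\end{lemma}
\Pf For (i), we enclose $u$ and $v$ in a subinterval of $[0,1]$ of length $\max\{|u-v|,2^{-m}\}$ and use monotonicity and the definition of $S_{j+m}$. Taking $v=0$ and $v=1$ in (i) gives (ii). Next, by telescoping,
\begin{equation}\label{tele}
\sum_{j\ge N}\ln\frac{S_{j+m}}{S_j}=\sum_{i=0}^{m-1}\omega_{N+i}\le m\,\omega_N .
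\end{equation}
With $m=\lceil\log_2N\rceil$, some $j\in[N,2N]$ has $\beta(j,m)\le(m\omega_N+1)/N$, and (iii) follows from (ii). Since $\sum_{K=N}^{N^2}K^{-1}\ge\ln N$, some $K\in[N,N^2]$ has
$$
K\ln(S_{K+m}/S_K)\le m\omega_N/\ln N=o(1).
$$
This proves (iv). Finally, (v) follows by iterating (i), because $\sum_{i<m}\omega_i=o(m)$. \End

Part (iv) is what makes the converters possible. To test a number kept at scale $2^{-K}$, we need about $K$ steps, and (iv) says that the number is only slightly distorted during this time.

\subsection{Flags and delay lines}
We fix $\vartheta(u):=(\sigma(\lambda u)-\sigma(-\infty))/(\sigma(\infty)-\sigma(-\infty))$, with $\lambda$ so large that $\vartheta(-1)\le0.01$ and $\vartheta(1)\ge0.99$.

\begin{lemma}\label{switch}
There are an integer $\kappa=\kappa(\sigma)\ge1$ and the following maps, whose input and output are at scale $1$.
\begin{itemize}
\item[\rm(i)] A map $G:[0,1]\to[0,1]$, computed by one neuron, with $|G(v)-b|\le|v-b|/2$ whenever $b\in\{0,1\}$ and $|v-b|\le1/4$.
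\item[\rm(ii)] For each $t\ge1$, a nondecreasing $2^{\kappa t}$-Lipschitz map $H_t:\R\to[0,1]$, computed in $2t+1$ steps with one neuron each, such that $H_t(-2^{-t})\le2^{-t}$ and $H_t(2^{-t})\ge1-2^{-t}$.
\end{itemize}
\end{lemma}
\Pf See the Appendix. \End

Let $k\asymp n^{\eta/10}$ be the index given by Lemma \ref{scales}(iii) for $N=\lceil n^{\eta/10}\rceil$. A \emph{flag} is a number in $[0,1]$ available at scale $1$. It is \emph{clean} if it is within $2^{-k}$ of $0$ or $1$, and it then represents this bit. Note that $2^{-k}$ is smaller than any power of $1/n$.

To \emph{hold} a flag means to apply $G$ at every step. To \emph{test} a quantity $u$ available at scale $\lambda$ means to compute $H_t(\lambda u)$ with $t\ge k$. If $\lambda|u|\ge2^{-t}$, the result is a clean flag for the sign of $u$.

\begin{lemma}\label{delay}
Let $\tau:=\lceil k\log_2^2k\rceil$. There are nondecreasing maps $\chi_1,\dots,\chi_\tau$, each computed by one neuron with input and output at scale $k^{-1/4}2^{-k}$, which are $(1+o(1))$-Lipschitz on $[-3,3]$ and satisfy
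$$
|\chi_t\circ\cdots\circ\chi_1(u)-u|\le k^{-1/5},\qquad |u|\le2,\quad 1\le t\le\tau .
$$
\end{lemma}
\Pf See the Appendix. \End

\subsection{Memory}
By an \emph{instruction} we mean one of the following operations on an array of bits: replace a bit by a Boolean function of two bits, read a bit from an incoming clean flag, or write a bit to an outgoing clean flag. The empty instruction is included. We put $\ell:=\lfloor\frac1{10}\log_2k\rfloor$.

\begin{prop}\label{machine}
For fixed $Q$, a network of width $Q+C$, with $C$ absolute, can store $Q\ell$ bits and execute any prescribed sequence of instructions, one in each cycle of $\tau$ steps. Between cycles, its state consists of $Q$ real numbers. In two runs of a cycle, the final states differ by at most $2^{o(\tau)}$ times the largest difference between the initial states and between the incoming flags.
\end{prop}
\Pf A word $(b_1,\dots,b_\ell)$ is stored in a register as the number $\sum_i(2b_i-1)3^{-i}$, up to an error $o(3^{-\ell})$. Registers are at scale $k^{-1/4}2^{-k}$. Whenever they have to wait, they pass through $\chi_1,\chi_2,\dots$.

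We \emph{renew} a word as follows. A spare register is started at $0$. For $i=1,\dots,\ell$, we test the old register with $H_{2k}$. Using the resulting flag in place of $b_i$, we subtract $(2b_i-1)3^{-i}$ from the old register and add it to the spare one. The flag is clean and represents $b_i$, since
$$
(2b_i-1)\sum_{j\ge i}(2b_j-1)3^{-j}\ge3^{-i}/2 .
$$
At the end, the spare register replaces the old one.

A cycle begins with two passes, in each of which all $Q$ words are renewed in turn. In the first pass, we hold the flags of the bits that the instruction reads. A Boolean function of two clean flags is then computed by at most three tests. In the second pass, the result, or the incoming flag, is added to the spare register in place of the old bit. All this takes $O(k\log k)$ steps. For the rest of the cycle the registers wait.

During its life, a register makes $O(\ell)$ passages through the delay line and receives $O(\ell)$ clean flags. Its error is thus $O(\ell k^{-1/5})$. This is $o(3^{-\ell})$, because $3^{\ell}\le k^{0.16}$. By induction, the machine works correctly for any number of cycles.

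Every step is $O(1)$-Lipschitz as a map of the arguments of the neurons, and changing between these arguments and the stored numbers costs a factor $2^{O(k)}$. The waiting steps are $(1+o(1))$-Lipschitz. The factor for a whole cycle is therefore $2^{O(k\log k)}(1+o(1))^\tau=2^{o(\tau)}$. \End

We call this network a \emph{machine}. A machine with $B\log_2n$ bits, $B\geq 1$, has width at most $CB/\eta$. The usual algorithms add, multiply and compare numbers of $R$ bits with at most $CR^2$ instructions and $CR$ bits of memory. Other subnetworks need not be aligned with the cycles, since flags can be held.

\subsection{Large tables}
The next proposition is the source of the factor $2$ in the exponent.

\begin{prop}\label{table}
Let $2\le M\le n$ and $(b_{ij})\in\{0,1\}^{M\times M}$. A machine that has $i$ and $j$ in its memory can obtain $b_{ij}$ in $M\tau n^{o(1)}$ steps, using at most $C/\eta$ additional neurons.
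\end{prop}
\Pf We use a second machine, which starts from a constant state, and an integer $T\ge4\tau$ to be chosen at the end.

\underline{\bf Step 1: An accurate copy of $i$.} The $L=\lceil\log_2M\rceil$ bits that specify $i$ are sent to the second machine one at a time. The $\nu$-th flag is held for at least $T_\nu$ steps before it is read, so its error is at most $2^{-T_\nu}$. We call the run in which all these errors are zero the \emph{ideal run}. It depends on $i$ only.

Let $t_\nu$ be the time from the start of the cycle that reads the $\nu$-th flag to the end of the transfer. By Proposition \ref{machine}, there is $\theta=o(1)$ such that the actual and the ideal state after the transfer differ by at most $\sum_\nu2^{-T_\nu+\theta t_\nu}$. Starting from $t_L=\tau$ and going backwards, we take $T_\nu:=T+\lceil\theta t_\nu\rceil$. The difference is then at most $L2^{-T}$. Moreover,
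$$
t_{\nu-1}\le t_\nu+T_\nu+3\tau\le(1+\theta)t_\nu+2T .
$$
The transfer thus takes $O(LT(1+\theta)^L)=Tn^{o(1)}$ steps.

\underline{\bf Step 2: Exact interpolation.} The second machine now emits, for $i'=1,\dots,M$, a clean flag telling whether $i=i'$. This takes $t^*=O(M\tau\log n)$ steps. Let $k^*$ be given by Lemma \ref{scales}(iii) for $N=\lceil t^*\log_2^2n\rceil$.

A new register at scale $2^{-k^*}$ starts from $1/2$ and applies $\phi_{k^*}$ at every step. We add to it the $i'$-th flag multiplied by a parameter $z_{i'}\in[-1/4,1/4]$. The register stays in $[0,1]$, and its final value is $u=1/2+z_i+o(1)$. We then compute
$$
v:=H_{k^*+4}\big(2^{-k^*}(u-1/2)\big).
$$
Let $v_i(z)$ be the value of $v$ in the ideal run for $i$. It is continuous in $z=(z_1,\dots,z_M)$. It is at most $0.1$ if $z_i=-1/4$, and at least $0.9$ if $z_i=1/4$. By the Poincar\'e--Miranda theorem, the vector $(v_i(z))_{i\le M}$ takes every value in $[0.1,0.9]^M$.

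\underline{\bf Step 3: Extraction of the row.} The map $Z(v):=\vartheta(20v-5)-\vartheta(20v-15)$ is computed in one step. The image under $Z$ of each of the intervals $V_0:=[0.2,0.3]$ and $V_1:=[0.7,0.8]$ contains both of them. Hence every finite sequence of these two intervals is followed by some orbit of $Z$.

We apply $Z$ repeatedly to $v$. At $M$ prescribed times, $O(\tau\log n)$ steps apart, we test the current value against $1/2$ and pass the flag to the first machine, which keeps the $j$-th one. By Step 2, we can choose $z$ so that, for all $i$ and $j'$, the ideal orbit for $i$ is in $V_{b_{ij'}}$ at the $j'$-th of these times.

Steps 2 and 3 take $t'=M\tau n^{o(1)}$ steps, whatever $T$ is. After the transfer, the subnetwork that produces the orbit receives no input. The actual orbit therefore differs from the ideal one by at most $L2^{-T}2^{O(t')}$. For $T$ equal to a large multiple of $t'$, this is below $0.1$, and all the tests give the correct bits. \End

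\section{Conversion between real numbers and bits}\label{conv}
We put
$$
p:=\lceil2(1+s)\log_2n\rceil,\qquad R:=4(\kappa+3)p,\qquad m:=100R,\qquad \varepsilon:=2^{-p},\qquad\delta:=2^{-R/4}.
$$
Let $K$ be given by Lemma \ref{scales}(iv) for $N=\lceil n^{1/3}\rceil$, and let $\beta:=\beta(K,m)$. Then $K\beta=o(1)$. Table 1 collects the sizes of these parameters.

\begin{table}[h]\centering
\begin{tabular}{||c|c|l||}\hline
Parameter & Size & Role\\ \hline\hline
$p,\ R,\ m$ & $\le C(\sigma)(1+s)\log_2n$ & numbers of bits of precision\\ \hline
$k,\ \tau$ & $n^{\eta/10+o(1)}$ & scale index and cycle length of a machine\\ \hline
$K$ & $n^{1/3}\le K\lesssim n^{2/3}$ & scale index of the converters\\ \hline
\end{tabular}
\caption{Parameters of the construction.}
\end{table}

\subsection{Decoders and encoders}
\begin{lemma}\label{decoder}
There are numbers $0=D(0)\le D(1)\le\dots\le D(2^R)=1$, with $D(c+1)-D(c)\le2^{-R/2}$, and a subnetwork of absolutely bounded width, called a \emph{decoder}, with the following property. If a machine stores an integer $0\le c<2^R$, then in $O(RK)$ steps the decoder makes available at scale $1$ a number within $2^{-m/2}$ of $D(c)$.
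\end{lemma}
\Pf Let $\Phi$ be the $K$-fold iterate of $\phi_K$. A register at scale $2^{-K}$ starts from $u=0$ and performs $R$ rounds
$$
u\mapsto(\Phi(u)+b)/2,
$$
where $b$ runs through the bits of $c$, beginning with the least significant one. Since $\tau=o(K)$, the machine has time to supply these bits as flags. We then apply $\Theta_K$, which brings the result to scale $1$.

Let $U_c:[0,1]\to[0,1]$ be the composition of the $R$ rounds with exact bits, and set $D(c):=\Theta_K(U_c(0))$. Since $\Phi$ fixes $0$ and $1$, we have $U_c(1)=U_{c+1}(0)$, $U_0(0)=0$ and $U_{2^R-1}(1)=1$. All maps are nondecreasing, and hence so is $D$.

By Lemma \ref{scales}(i) and $K\beta=o(1)$, a round takes a distance $\Delta$ to at most $0.51\max\{\Delta,2^{-m}\}$. Lemma \ref{scales}(v) now gives
$$
D(c+1)-D(c)\le2^{o(m)}\,0.51^R\le2^{-R/2}.
$$
With clean flags in place of exact bits, the register stays in $[0,1]$ and, by the same estimate, within $2^{-m}$ of its exact value. The output changes by at most $2^{o(m)}2^{-m}\le2^{-m/2}$. \End

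A continuous network cannot turn every input into clean bits. The converse device therefore also reports whether its output can be trusted.

\begin{lemma}\label{encoder}
There are a nondecreasing map $A:[-1/2,1/2]\to\{0,\dots,2^R-1\}$ whose level sets have diameter at most $\delta$, a set $U$ covered by $2^R$ intervals of length $2^{-20R}$, and a subnetwork of width at most $C(\sigma)(1+s)$, called an \emph{encoder}, with the following properties. From $u\in[-1/2,1/2]$, available at scale $1$, it produces in $O(RK)$ steps $R$ successive flags, $4K$ steps apart, and a \emph{safety flag}. We say that it \emph{succeeds} if the $R$ flags are clean and represent the bits of $A(u)$. Then:
\begin{itemize}
\item[\rm(i)] if it does not succeed, the safety flag is a clean $0$;
\item[\rm(ii)] if $u\notin U$, it succeeds and the safety flag is a clean $1$.
\end{itemize}
\end{lemma}
\Pf See the Appendix. \End

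\subsection{Calibration}
The maps $D$ and $A$ may be far from linear. However, all decoders use the same parameters, and so do all encoders. Also, the affine map between two steps is exact. These facts allow a machine to correct both distortions. We put
$$
H:=H_p,\qquad h(a):=H(a-1/2)+\varepsilon a,\quad a\in[0,1].
$$
A \emph{binary fraction} is a number $c2^{-R}$ with an integer $0\le c<2^R$.

\begin{lemma}\label{calib}
A machine with $CR$ bits, three decoders and one encoder can do each of the following in $Kn^{o(1)}$ steps.
\begin{itemize}
\item[\rm(i)] Given a binary fraction $y$, find $c(y)$ with $|D(c(y))-y|\le\delta$.
\item[\rm(ii)] Given a binary fraction $y\in[1/8,7/8]$, find $c$ with $|h(D(c))-y|\le3\delta$.
\item[\rm(iii)] Given $A(x/4+\xi)$, where $x\in[0,1]$ and $\xi\in[0,2^{-R}]$, find a binary fraction $y$ with $|y-x|\le C\delta$.
\end{itemize}
\end{lemma}
\Pf We use bisection in the following form. Suppose that a query declares each integer $0<c<2^R$ to be low or high, and regard $0$ as low and $2^R$ as high. Then $R$ queries find a low $c$ such that $c+1$ is high. The queries are made at fixed times, and only their arguments depend on the data.

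For (i) and (ii), the queries concern the quantities
\begin{equation}\label{queries}
D(c)-\frac{D(c')+b}2\qquad\hbox{and}\qquad H(D(c)-1/2)+\varepsilon D(c)-D(c'),
\end{equation}
where $c$, $c'$ and the bit $b$ are in the memory. We start the decoders so that all terms are available after the same step. Each quantity is then available with error $O(2^{\kappa p-m/2})\le2^{-m/3}$.

Each of the two quantities has at most $2^{2R+1}$ possible exact values. Hence there is a threshold in $[0,2^{-R}]$ at distance at least $2^{-4R}$ from all of them, and a test against this threshold always gives a clean flag. If the answer is low, the exact value is at most $2^{-R}$. If it is high, the exact value is positive.

(i) Bisection with the first quantity in (\ref{queries}) finds $c$ with $|D(c)-(D(c')+b)/2|\le2^{-R/2}$. We start with $c'=0$ and repeat this for the bits $b$ of $y$, beginning with the least significant one, each time replacing $c'$ by $c$. The final error is at most $2\cdot2^{-R/2}\le\delta$.

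(ii) We use the second quantity with $c'=c(y)$. Since $h(0)\le\varepsilon$ and $h(1)\ge1-\varepsilon$, bisection finds $c$ with
$$
|h(D(c))-D(c')|\le(2^{\kappa p}+1)2^{-R/2}\le2\delta .
$$

(iii) We choose $\xi'\in[0,2^{-R}]$ so that all points $D(c)/4+\xi'$, $c<2^R$, are at distance more than $2^{-m/2}$ from $U$. This excludes a set of $\xi'$ of measure at most $3\cdot2^{-18R}$, so the choice is possible.

To query $y$, we compute $c(y)$, decode it, divide by $4$, add $\xi'$, and feed the result to the encoder, which succeeds. We declare $y$ low if the output is at most $A(x/4+\xi)$. Since $A$ is monotone with level sets of diameter at most $\delta$, a low answer implies $y\le x+C\delta$, and a high answer implies $y\ge x-C\delta$. Bisection completes the proof. \End

\section{Proof of Theorem \ref{upper}}\label{proof}
Let $f\in\cK^s$. We may assume that $n$ is large.

\underline{\bf Step 1: A Lipschitz approximant.} Let $M_1$ be a power of $2$ with $M_1^d\asymp n^{2-\eta}$. We define
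$$
\tilde f:=\sum_\nu\Lambda_\nu P_\nu ,
$$
where $\Lambda_\nu$ are the tensor product hat functions of the grid with spacing $1/M_1$. Here $P_\nu$ is the Taylor polynomial of $f$ of degree $r$ at the node $\nu$, with coefficients rounded to multiples of $2^{-R}$. By Taylor's formula,
\begin{equation}\label{taylor}
\|f-\tilde f\|_{C(\Omega)}\lesssim M_1^{-s}\asymp n^{-(2-\eta)s/d}.
\end{equation}
The function $Y:=(\tilde f+2)/4$ takes values in $[1/5,4/5]$ and has Lipschitz constant $O(M_1)=O(2^p)$.

The coefficients occupy $n^{2-\eta+o(1)}$ bits, which we arrange in a square table with $M=n^{1-\eta/2+o(1)}$. Given a point whose coordinates are binary fractions, a machine can evaluate $Y$ there with error at most $\delta$. Indeed, it needs $O(\log n)$ bits of the table and $n^{o(1)}$ instructions. If the terms are accumulated one at a time, it needs $C(d)R$ bits of memory. By Proposition \ref{table}, the evaluation takes
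\begin{equation}\label{time}
M\tau n^{o(1)}=n^{1-2\eta/5+o(1)}
\end{equation}
steps.

\underline{\bf Step 2: Shifted copies.} The difference set $U-U$ has measure at most $2\cdot2^{-18R}$. We can therefore choose $\xi_0,\dots,\xi_d\in[0,2^{-R}]$ so that the sets $U-\xi_j$ are pairwise disjoint. We run $d+1$ independent copies of the following network.

At the first step, copy $j$ feeds the numbers $x_i/4+\xi_j$, $i=1,\dots,d$, to $d$ encoders, and its machine stores the outputs. It tests the sum of the $d$ safety flags against $d-1/2$, and holds the resulting flag $\zeta_j$. We call the copy \emph{valid} if all its input encoders succeed. By Lemma \ref{encoder}(i), if copy $j$ is not valid, then $\zeta_j$ is a clean $0$. Each coordinate $x_i$ satisfies $x_i/4+\xi_j\in U$ for at most one $j$. Hence, for every $x\in\Omega$, at least one $\zeta_j$ is a clean $1$.

The copy then recovers $x$ by Lemma \ref{calib}(iii), evaluates $Y$, applies Lemma \ref{calib}(ii), and decodes the result. Let $a_j$ be its output. If the copy is valid, then
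$$
|h(a_j)-Y(x)|\lesssim2^p\delta .
$$
All chords of $h$ have slope at least $\varepsilon$. Thus the point $a:=h^{-1}(Y(x))\in[0,1]$ satisfies
\begin{equation}\label{agree}
|a_j-a|\lesssim2^{2p}\delta=2^{-\kappa p}\varepsilon\qquad\hbox{for every valid copy } j.
\end{equation}
We know nothing about $a_j$ for the other copies.

\underline{\bf Step 3: Combining the copies.} We compute $\theta_j:=H_m(\zeta_0+\dots+\zeta_j-1/2)$ for $j=-1,0,\dots,d$, at the step when the $a_j$ become available. Then $\theta_{-1}\le2^{-m}$ and $\theta_d\ge1-2^{-m}$. The output of the network is $4\Gamma-2$, where
$$
\Gamma:=\sum_{j=0}^d\big[H(a_j+\theta_j-3/2)-H(a_j+\theta_{j-1}-3/2)\big].
$$
We claim that replacing $a_j$ by $a$ changes the $j$-th term by $O(\varepsilon)$. For a valid copy, this follows from (\ref{agree}), since $H$ is $2^{\kappa p}$-Lipschitz. For any other copy, $|\theta_j-\theta_{j-1}|\le2^{\kappa m-k}$. The term is then at most $2^{\kappa p+\kappa m-k}\le\varepsilon$ in absolute value, both before and after the replacement.

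After the replacements, the sum telescopes, and we obtain
$$
\Gamma=H(a+\theta_d-3/2)-H(a+\theta_{-1}-3/2)+O(\varepsilon)=H(a-1/2)+O(\varepsilon)=Y(x)+O(\varepsilon).
$$
The output is therefore within $O(\varepsilon)$ of $\tilde f(x)$, for all $x\in\Omega$. Since $\varepsilon\le n^{-2s}$, the required error bound follows from (\ref{taylor}).

\underline{\bf Step 4: The size of the network.} Each copy has two machines with at most $C(d)R$ bits, $d+1$ encoders, three decoders and $C(d)$ further neurons. The total width is thus at most $C(\sigma,d)(1+s)/\eta$. All parameters are bounded in terms of $\sigma$ and $d$.

The conversions take at most $n^{2/3+o(1)}$ steps, so by (\ref{time}) the depth is $o(n)$. To make it exactly $n$, we postpone the final decoding, while the machines execute empty instructions and the flags $\zeta_j$ are held. \End

\section{Conclusion}\label{con}
For each sigmoid, the exponent $2s/d$ of \cite{PW} is the best one that is valid for all widths. At a fixed width there is a second limitation, which the entropy argument does not detect. A single layer of $W$ neurons may be unable to separate inputs at distance about $n^{-W}$. Corollary \ref{orders} shows that these two limitations together determine the worst-case order up to a constant factor.

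We have not determined the best constant in front of $W$. We also do not know whether the loss $\eta$ can be removed at a finite width for every sigmoid. Finally, our upper bound uses the monotonicity of $\sigma$, which the lower bounds of \cite{PW} do not need.

\section{Appendix}\label{ap}
\noindent{\bf Proof of Lemma \ref{switch}:} For large $a$, let $e_a>0$ be an upper bound for both $\sigma(\infty)-\sigma(a/2)$ and $\sigma(-a/2)-\sigma(-\infty)$, chosen so that $e_a\to0$. Let $t_+$ minimize $\sigma(t)-2e_at/a$ on $[a/2,2a]$. Comparison with $t=2a$ gives $t_+\ge3a/2$. Minimality also gives
$$
0\le\sigma(t_+)-\sigma(t)\le2e_a(t_+-t)/a,\qquad a/2\le t\le t_+ .
$$
We choose $t_-\in[-2a,-3a/2]$ symmetrically and put
$$
G(v):=\frac{\sigma(t_-+(t_+-t_-)v)-\sigma(t_-)}{\sigma(t_+)-\sigma(t_-)} .
$$
For $3/4\le v\le1$, we obtain $1-G(v)\le8e_a(1-v)/(\sigma(t_+)-\sigma(t_-))$. The corresponding estimate holds near $0$. This proves (i) when $a$ is large.

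Next, let $t_*$ be a point where $\sigma'(t_*)$ exists and is positive. By monotonicity, for a large constant $\Lambda$ the map $G_1(u):=\Lambda(\sigma(t_*+u)-\sigma(t_*))$ preserves signs and satisfies $|G_1(u)|\ge\min\{2|u|,1\}$. The map $H_t:=G^{\circ t}\circ\vartheta\circ G_1^{\circ t}$ has the properties in (ii). \End

\noindent{\bf Proof of Lemma \ref{delay}:} Let $e(u):=\phi_k(u)-u$, so that $|e|\le\beta_0$ with $\beta_0\asymp k^{-1}\log k$. Let $\lambda:=k^{-1/4}$, and let $b$ be a random variable with a fixed $C^2$ density supported in $[1/4,3/4]$. For $|v|<1/4$, the first two derivatives of $\bar e(v):=\mathbb E\,e(b+v)$ are $O(\beta_0)$, as we see by differentiating the density. We put $\mu:=1+\bar e'(0)$ and
$$
\chi(u):=\frac{\phi_k(b+\lambda u)-\phi_k(b)}{\mu\lambda}
=u+\frac{e(b+\lambda u)-e(b)-\bar e'(0)\lambda u}{\mu\lambda}.
$$
On $[-3,3]$, this map has Lipschitz constant at most $S_\infty/(\mu S_k)=1+o(1)$, and
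$$
|\chi(u)-u|\lesssim\beta_0/\lambda,\qquad|\mathbb E\,\chi(u)-u|\lesssim\beta_0\lambda .
$$

We take independent copies $\chi_1,\dots,\chi_\tau$ and follow the orbit of a point $u\in[-2,2]$, stopping if it leaves $[-3,3]$. The conditional means of the increments add up to $O(\tau\beta_0\lambda)=k^{-1/4+o(1)}$. Also, $\sqrt\tau\,\beta_0/\lambda=k^{-1/4+o(1)}$. By Azuma's inequality, the orbit stays within $k^{-1/5}/2$ of $u$, except with probability $\exp(-k^{1/10-o(1)})$.

Some choice of the maps therefore works for all points of a grid on $[-2,2]$, including the endpoints, with $O(k^{1/5})$ points and spacing at most $k^{-1/5}/2$. Monotonicity extends the estimate to the whole interval. \End

\noindent{\bf Proof of Lemma \ref{encoder}:} Let $q:=\lceil C_1(1+s)\rceil$, where $C_1=C_1(\sigma)$ is large. For shifts $b_1,\dots,b_q\in[1/4,3/4]$, the nondecreasing map
$$
\psi(u):=\frac4q\sum_{j=1}^q\big[\phi_K(b_j+u/4)-\phi_K(b_j)\big],\qquad|u|\le1,
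$$
is computed in one step by $q$ neurons, at scale $2^{-K}$. By Lemma \ref{scales},
\begin{equation}\label{psi}
|\psi(u)-u|\le16\beta,\qquad|\psi(u)-\psi(v)|\le e^\beta\max\{|u-v|,2^{2-m}\}.
\end{equation}
For $i=1,\dots,R$, let $\Psi_i$ be a composition of $4K$ such maps. We define $u_0:=u$ and
$$
c_i:=\begin{cases}1,&u_{i-1}>0,\\0,&u_{i-1}\le0,\end{cases}\qquad
u_i:=\frac32\Psi_i(u_{i-1})-\frac34c_i+\frac38 .
$$
Since $K\beta=o(1)$, it follows from (\ref{psi}) that $|u_i|\le1/2$ and that all intermediate values are in $[-1,1]$. Let $A(u)$ be the integer with binary digits $c_1\dots c_R$. The inputs with given $c_1,\dots,c_i$ form an interval on which $u_i$ is nondecreasing. Hence $A$ is nondecreasing.

\underline{\bf Step 1: The choice of the shifts.} We claim that the shifts can be chosen so that, whenever $u<u'$ have the same first $i$ digits,
\begin{equation}\label{expand}
u_i'-u_i\ge(3/2)^ie^{-R/5}\,(u'-u-2^{1-m/2}).
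\end{equation}
We take all shifts independent and uniformly distributed in $[1/4,3/4]$. For $-1\le v<v'\le1$ with $v'-v\ge2^{2-m}$, the slope
$$
X_j:=4\,\frac{\phi_K(b_j+v'/4)-\phi_K(b_j+v/4)}{v'-v}
$$
lies in $[0,e^\beta]$. By Lemma \ref{scales}(ii),
$$
\mathbb EX_j=\frac8{v'-v}\int_{v/4}^{v'/4}\big[\phi_K(3/4+t)-\phi_K(1/4+t)\big]\,dt\ge1-8\beta .
$$
Thus $Y_j:=e^\beta-X_j\in[0,e^\beta]$ has mean at most $10\beta$. The map $\psi$ multiplies $v'-v$ by at least $1-\bar Y$, where $\bar Y:=q^{-1}\sum_jY_j$.

If $\bar Y>2/3$, then at least half of the $Y_j$ exceed $1/4$. Also, $e^y\le1+2y$ on $[0,e^\beta]$. Therefore
\begin{equation}\label{tails}
\mathbb P(\bar Y>2/3)\le2^q(40\beta)^{q/2}\le n^{-q/6},\qquad\mathbb E\,e^{q\bar Y}\le e^{20q\beta}.
\end{equation}

We now follow two adjacent points of the grid on $[-1/2,1/2]$ with spacing $2^{-m/2}$. We stop when their digits differ, or when their distance falls below $2^{2-m}$. Until then, (\ref{tails}) holds at each step, conditionally on the past. There are at most $4KR$ steps. By Markov's inequality, the sum of the values of $\bar Y$ exceeds $R/10$ with probability at most
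$$
\exp(80qK\beta R-qR/10)\le e^{-qR/20}.
$$
For large $C_1$, we have $2^{m/2}(4KRn^{-q/6}+e^{-qR/20})<1$. We can thus fix the shifts so that, for every pair of adjacent grid points, each $\bar Y$ is at most $2/3$ and their sum is at most $R/10$.

Since $1-y\ge e^{-2y}$ on $[0,2/3]$, the maps $\psi$ together contract the distance of such a pair by a factor no smaller than $e^{-R/5}$. In particular, the distance never falls below $2^{2-m}$. Adding over the adjacent pairs in $[u,u']$, we obtain (\ref{expand}).

With $i=R$, (\ref{expand}) shows that a level set of $A$ has diameter at most
$$
(2/3)^Re^{R/5}+2^{1-m/2}\le\delta .
$$
Let $\gamma:=2^{-m/4}$, and let $U$ be the set of inputs with $|u_{i-1}|\le3\gamma$ for some $i\le R$. By (\ref{expand}), each choice of $i$ and of $c_1,\dots,c_{i-1}$ contributes to $U$ a set of diameter at most $6\gamma e^{R/5}+2^{1-m/2}\le2^{-20R}$. There are fewer than $2^R$ such choices.

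\underline{\bf Step 2: The network.} In round $i$, the current value $\tilde u$ passes through $\Psi_i$. In parallel, we test $\tilde u$, $\tilde u-2\gamma$ and $-\tilde u-2\gamma$ with $H_{K+m+k}$, which takes fewer than $3K$ steps. The first flag is held, used in place of $c_i$, and emitted. Let $\pi_+$ and $\pi_-$ be the other two flags. The safety flag $\zeta$ starts from $1$, and in each round it is replaced by
$$
H_k(2\zeta+\pi_++\pi_--5/2).
$$
Once it is a clean $0$, it remains so, whatever the other flags are.

Suppose that the first flags of the earlier rounds were clean and correct. Then (\ref{psi}) gives $|\tilde u-u_{i-1}|\le2^{R+2-m}\le\gamma/4$. If $|u_{i-1}|\ge\gamma$, the first flag of round $i$ is again clean and correct. If $|u_{i-1}|<\gamma$, both $\pi_\pm$ are clean zeros, and $\zeta$ becomes a clean $0$. This proves (i). If $u\notin U$, then in every round the first flag is correct and one of $\pi_\pm$ is a clean $1$. Hence $\zeta$ remains a clean $1$, which proves (ii). \End

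\end{document}
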